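\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Lk}{\mathcal{L}_k}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Newton-Type\\ Optimal Thresholding Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse signal can be recovered by alternating a regularized Newton step with optimal
$k$-thresholding. Meng and Zhao [J Oper Res Soc China, 10(3), pp.~447--469, 2022] proved error
bounds for three such algorithms, NTOT, NTROT and NTROTP, under the restricted isometry property.
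We give a short, self-contained proof of all three bounds. The new ingredient is one inequality,
which limits how much the residual can grow when the solution of the relaxed thresholding problem
is truncated. It replaces the error bound for hard thresholding, the block decomposition of the
weights and the error bound for the pursuit step. The proof also gives more: the conditions
$\delta_{3k}<0.2119$ for NTROT and $\delta_{3k}<0.2$ for NTROTP are both weakened to
$\delta_{3k}\le0.44$.
\end{abstract}

\section{Introduction}

In compressed sensing one observes $y=Ax+\eta$, where $A\in\mathbb{R}^{m\times n}$ with $m<n$ is
known, the signal $x$ is sparse or nearly so, and $\eta$ is noise. The $k$ dominant entries of $x$
are sought through the problem
\begin{equation}\label{prob}
  \min_z\left\{\norm{y-Az}_2^2:\ \norm{z}_0\le k\right\},
\end{equation}
where $\norm{z}_0$ is the number of nonzero entries of $z$. Convex, greedy and thresholding
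methods for \eqref{prob} are surveyed in \cite{FR}.

Iterative hard thresholding \cite{BD} and hard thresholding pursuit \cite{F} take a gradient step
and select the $k$ largest entries of the result. The optimal $k$-thresholding of Zhao \cite{Z}
selects instead the $k$ entries that fit $y$ best. This is a binary program, so in practice one
solves its convex relaxation and truncates the solution \cite{Z,ZL}. Meng and Zhao \cite{MZ}
combined these selection rules with the regularized Newton step of \cite{MZ0}. They obtained an
exact method (NTOT), a relaxed method (NTROT) and, as their main algorithm, a relaxed method with
a pursuit step (NTROTP). Their Theorems 1--3 show that each method contracts the recovery error,
up to a noise term.

For the exact selection rule there is a very short argument, due to Zhao \cite[Theorem 4.3]{Z};
see also \cite[Theorem 3.5]{ZL}. The true support is a candidate in the binary program, so the new
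iterate has a small residual. A sparse vector with a small residual is close to the signal. A
pursuit step needs no further analysis, since it cannot increase the residual.

For the relaxed rule, the proof in \cite{MZ} takes a longer route, which goes back to \cite{Z,ZL}
and is also followed in \cite{MZK,XZ}. It uses four auxiliary results \cite[Lemmas 3--6]{MZ}: an
error bound for hard thresholding, a decomposition of the weights into sorted blocks, a two-part
estimate for the relaxed solution on and off a union of supports, and an error bound for the
pursuit step.

The aim of this paper is to show that the short argument covers the relaxed rule too. One only has
to bound the image under $A$ of the entries that the truncation discards. Lemma~\ref{lem:trunc}
does this with one chain of inequalities, after which none of the four auxiliary results is needed
and NTROT and NTROTP have the same proof. The tools in that lemma are known. Matching discarded
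indices with retained ones is a standard device for hard thresholding \cite{F}. The weighted
Cauchy--Schwarz estimate is a form of the duality for the $k$-support norm \cite{AFS,MPS}, and the
use of convexity in place of sorted blocks is in the spirit of Cai and Zhang \cite{CZ}. To our
knowledge, the lemma itself and its use for relaxed optimal thresholding are new.

Section 2 recalls the algorithms. Section 3 proves the error bounds and deduces the three theorems
of \cite{MZ} with their original hypotheses and constants. The proofs rely only on elementary
linear algebra.

\section{Algorithms}

For $\Omega\subseteq\{1,\dots,n\}$, let $\overline\Omega$ be its complement, and let $z_\Omega$
agree with $z$ on $\Omega$ and vanish elsewhere. We write $\Lk(z)$ for a set of exactly $k$ indices
at which $|z_i|$ is largest, with ties broken arbitrarily, and put $\Hk(z)=z_{\Lk(z)}$. A vector is
$k$-sparse if it has at most $k$ nonzero entries. The symbol $\otimes$ is the entrywise product,
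$\mathbf e$ is the all-ones vector, and $\sigma_1\ge\dots\ge\sigma_m$ are the singular values of
$A$. Let
\[
  W=\{w\in\mathbb{R}^n:\ \mathbf e^Tw=k,\ 0\le w\le\mathbf e\}.
\]

Fix a parameter $\epsilon>0$, a stepsize $\lambda$ and a starting point $x^0$. At the iterate
$x^p$, each algorithm of \cite{MZ} first computes
\[
  u^p=x^p+\lambda(A^TA+\epsilon I)^{-1}A^T(y-Ax^p),
\]
and then continues as follows.
\begin{description}
\item[Algorithm 1 (NTOT).] Choose $w^p$ minimizing $\norm{y-A(u^p\otimes w)}_2$ over
  $w\in W\cap\{0,1\}^n$, and set $x^{p+1}=u^p\otimes w^p$.
\item[Algorithm 2 (NTROT).] Choose $w^p$ minimizing $\norm{y-A(u^p\otimes w)}_2$ over $w\in W$,
  and set $x^{p+1}=\Hk(u^p\otimes w^p)$.
\item[Algorithm 3 (NTROTP).] Choose $w^p$ as in NTROT, and let $x^{p+1}$ minimize $\norm{y-Az}_2$
  over the vectors $z$ supported in $\Lk(u^p\otimes w^p)$.
\end{description}
In all three cases $x^p$ is $k$-sparse for $p\ge1$.

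\section{Theoretical Analysis}

The hypotheses on $A$ are expressed through the following constants.

\begin{definition}[\cite{CT}]
The restricted isometry constant $\delta_q$ of $A$ is the least $\delta\ge0$ for which every
$q$-sparse vector $z$ obeys
$(1-\delta)\norm{z}_2^2\le\norm{Az}_2^2\le(1+\delta)\norm{z}_2^2$.
\end{definition}

Clearly $\delta_k\le\delta_{2k}\le\delta_{3k}$. Throughout this section $y=Ax+\eta$, where
$x\in\mathbb{R}^n$ and $\eta\in\mathbb{R}^m$ are arbitrary. We put $S=\Lk(x)$ and
$\eta'=Ax_{\overline S}+\eta$, so that $y=Ax_S+\eta'$. We also write
\[
  h=u^p-x_S,\qquad
  c=\frac{\lambda}{\epsilon+\sigma_1^2},\qquad
  \theta_q=1-c(1-\delta_q),\qquad
  \kappa=\sqrt{\frac{1+\delta_k}{1-\delta_{2k}}}.
\]
The parameters will be required to satisfy
\begin{equation}\label{par}
  \epsilon\ge\sigma_1^2,\qquad 0<\lambda\le\epsilon+\sigma_m^2 .
\end{equation}

\subsection{Analysis of NTOT with noisy measurements}

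We begin with the Newton step. The next lemma is a slightly sharper form of \cite[Lemma 1]{MZ}
with the noise term included. As in Bian et al.\ \cite[Lemma 3.1]{B}, it is proved by inspecting
eigenvalues.

\begin{lemma}\label{lem:newton}
Assume \eqref{par} and $\delta_q<1$. If $\Gamma\supseteq S\cup\supp(x^p)$ and $|\Gamma|\le q$, then
\[
  \norm{h_\Gamma}_2\le\theta_q\norm{x^p-x_S}_2+c\sigma_1\norm{\eta'}_2 .
\]
\end{lemma}

\begin{proof}
With $M=\lambda(A^TA+\epsilon I)^{-1}A^T$ we have
\[
  h=(I-MA)(x^p-x_S)+M\eta'.
\]
The singular values $\lambda\sigma_i/(\epsilon+\sigma_i^2)$ of $M$ are at most $c\sigma_1$, because
$s/(\epsilon+s^2)$ increases on $[0,\sqrt\epsilon]$. The symmetric matrix $MA$ arises from $A^TA$
by multiplying each eigenvalue $\sigma_i^2$ by $\lambda/(\epsilon+\sigma_i^2)\in[c,1]$, so
$cA^TA\preceq MA\preceq A^TA$. Hence the principal submatrix of $I-MA$ indexed by $\Gamma$ has its
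eigenvalues in $[-\delta_q,\theta_q]$. Since $c\le1$ gives $\delta_q\le\theta_q$, this submatrix
has norm at most $\theta_q$. As $x^p-x_S$ is supported in $\Gamma$, the claim follows.
\end{proof}

Two more inequalities hold for all three algorithms; they form the residual argument of
\cite{Z,ZL}. First, the indicator vector of $S$ is feasible in the problem that defines $w^p$, so
\begin{equation}\label{opt}
  \norm{y-A(u^p\otimes w^p)}_2\le\norm{y-A(u^p)_S}_2=\norm{\eta'-Ah_S}_2
  \le\sqrt{1+\delta_k}\,\norm{h_S}_2+\norm{\eta'}_2 .
\end{equation}
Second, $x^{p+1}-x_S$ is $2k$-sparse, so for $\delta_{2k}<1$,
\begin{equation}\label{low}
  \sqrt{1-\delta_{2k}}\,\norm{x^{p+1}-x_S}_2\le\norm{A(x^{p+1}-x_S)}_2
  \le\norm{y-Ax^{p+1}}_2+\norm{\eta'}_2 .
\end{equation}

\begin{theorem}\label{thm:exact}
Assume \eqref{par} and $\delta_{2k}<1$. If $x^p$ is $k$-sparse, then the next iterate of NTOT obeys
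\[
  \norm{x^{p+1}-x_S}_2\le\kappa\theta_{2k}\norm{x^p-x_S}_2
  +\Big(\kappa c\sigma_1+\frac{2}{\sqrt{1-\delta_{2k}}}\Big)\norm{\eta'}_2 .
\]
\end{theorem}

\begin{proof}
Here $x^{p+1}=u^p\otimes w^p$. Insert \eqref{opt} into \eqref{low}, and apply
Lemma~\ref{lem:newton} with $\Gamma=S\cup\supp(x^p)$ and $q=2k$.
\end{proof}

\subsection{Analysis of NTROT and NTROTP with noisy measurements}

For the relaxed algorithms, only the truncation of $u^p\otimes w^p$ stands between \eqref{opt} and
\eqref{low}. The following lemma bounds its effect by $k$ entries of $u^p$ outside $S$.

\begin{lemma}\label{lem:trunc}
Let $v=u\otimes w$ with $u\in\mathbb{R}^n$ and $w\in W$, and let $S$ be any set of $k$ indices.
Then there is a set $\Omega\subseteq\overline S$ with $|\Omega|\le k$ such that
\[
  \norm{A(v-\Hk(v))}_2\le\sqrt{1+\delta_k}\,\norm{u_\Omega}_2 .
\]
\end{lemma}

\begin{proof}
Let $T=\Lk(v)$. Since $|S|=|T|$, there is a bijection $\pi:\overline T\to\overline S$ that maps
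$S\setminus T$ onto $T\setminus S$ and fixes the other indices. The set $T$ carries the largest
magnitudes of $v$, so $|v_i|\le|v_{\pi(i)}|=w_{\pi(i)}|u_{\pi(i)}|$ for all $i\in\overline T$.

Put $r=Av_{\overline T}$ and $g=A^Tr$. Let $J\subseteq\overline T$ index the $k$ largest of the
numbers $|g_iu_{\pi(i)}|$, or all of them if there are fewer than $k$. Then
\[
  \norm{r}_2^2=\sum_{i\in\overline T}g_iv_i
  \le\sum_{i\in\overline T}w_{\pi(i)}\,|g_iu_{\pi(i)}|
  \le\sum_{i\in J}|g_iu_{\pi(i)}|
  \le\norm{g_J}_2\,\norm{u_{\pi(J)}}_2 .
\]
The middle inequality holds because the weights $w_{\pi(i)}$ lie in $[0,1]$ and total at most $k$,
and such a weighted sum is greatest when the $k$ largest terms get weight one. Finally,
\[
  \norm{g_J}_2^2=r^TAg_J\le\sqrt{1+\delta_k}\,\norm{r}_2\norm{g_J}_2 ,
\]
so $\norm{g_J}_2\le\sqrt{1+\delta_k}\,\norm{r}_2$. Thus $\Omega=\pi(J)$ has the required property.
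\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:relaxed}
Assume \eqref{par} and $\delta_{3k}<1$. If $x^p$ is $k$-sparse, then the next iterate of NTROT or
NTROTP obeys
\begin{equation}\label{main}
  \norm{x^{p+1}-x_S}_2\le\sqrt2\,\kappa\theta_{3k}\norm{x^p-x_S}_2
  +\Big(\sqrt2\,\kappa c\sigma_1+\frac{2}{\sqrt{1-\delta_{2k}}}\Big)\norm{\eta'}_2 .
\end{equation}
If $\delta_{3k}\le0.44$, then the range
\begin{equation}\label{range}
  \frac{1-1/(\sqrt2\,\kappa)}{1-\delta_{3k}}\,(\epsilon+\sigma_1^2)<\lambda\le\epsilon+\sigma_m^2
\end{equation}
is nonempty for all large $\epsilon$. Every $\lambda$ in this range gives
$\sqrt2\,\kappa\theta_{3k}<1$, and then $x^p\to x$ from any $x^0$ when $x$ is $k$-sparse and
$\eta=0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:trunc} to $v=u^p\otimes w^p$. The resulting set $\Omega$ is disjoint from $S$,
so $(u^p)_\Omega=h_\Omega$. The vector $\Hk(v)$ equals $x^{p+1}$ in NTROT, and it is feasible for
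the pursuit step in NTROTP. In both cases
\[
  \norm{y-Ax^{p+1}}_2\le\norm{y-A\Hk(v)}_2\le\norm{y-Av}_2+\sqrt{1+\delta_k}\,\norm{h_\Omega}_2 .
\]
Together with \eqref{opt} and \eqref{low}, this gives
\[
  \norm{x^{p+1}-x_S}_2\le\kappa\big(\norm{h_S}_2+\norm{h_\Omega}_2\big)
  +\frac{2}{\sqrt{1-\delta_{2k}}}\norm{\eta'}_2 .
\]
The set $\Gamma=S\cup\Omega\cup\supp(x^p)$ has at most $3k$ elements, and
$\norm{h_S}_2+\norm{h_\Omega}_2\le\sqrt2\,\norm{h_\Gamma}_2$ since $S\cap\Omega=\emptyset$. So
Lemma~\ref{lem:newton} yields \eqref{main}.

The left inequality in \eqref{range} is a rearrangement of $\sqrt2\,\kappa\theta_{3k}<1$. If
$\delta_{3k}\le0.44$, then $2\kappa^2\delta_{3k}^2\le2\cdot\frac{1.44}{0.56}\cdot0.44^2<1$. Hence
the fraction in \eqref{range} is less than one, and the range is nonempty for large $\epsilon$.
If $x$ is $k$-sparse and $\eta=0$, then $x_S=x$ and $\eta'=0$, and convergence follows by applying
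\eqref{main} for $p\ge1$.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:newton} also works for the gradient step, with $M=A^T$ and $c=1$. So
$\delta_{3k}\le0.44$ suffices for the algorithms ROT and ROTP as well, for which \cite{Z} has the
threshold $1/5$.
\end{remark}

\subsection{Derivation of the bounds of Meng and Zhao}

It remains to compare constants. To state the three theorems of \cite{MZ} together, put
\[
  \gamma=\sigma_1^2-\frac{\lambda\sigma_1^2}{\epsilon+\sigma_1^2}=(1-c)\sigma_1^2,\qquad
  t=\sqrt{\frac{1+\delta_{3k}}{1-\delta_{3k}}},
\]
and attach the following constants to Algorithms 1, 2 and 3:
\begin{align*}
  K_1&=\kappa, & \rho_1&=K_1(\delta_{2k}+\gamma),\\
  K_2&=3t+1, & \rho_2&=\kappa(\delta_{2k}+2\delta_{3k}+3\gamma)+\delta_{3k}+\gamma,\\
  K_3&=\frac{3}{1-\delta_{3k}}+\frac{1}{\sqrt{1-\delta_{3k}^2}}, & \rho_3&=K_3(\delta_{3k}+\gamma),
\end{align*}
\begin{gather*}
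  \tau_1=\kappa c\sigma_1+\frac{2}{\sqrt{1-\delta_{2k}}},\qquad
  \tau_2=(3\kappa+1)c\sigma_1+\frac{2}{\sqrt{1-\delta_{2k}}},\\
  \tau_3=\frac{\tau_2}{\sqrt{1-\delta_{2k}^2}}+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}} .
\end{gather*}

\begin{corollary}[{\cite[Theorems 1--3]{MZ}}]\label{cor}
Let $j=1$, $2$ or $3$, and suppose respectively that $\delta_{2k}<0.5349$, $\delta_{3k}<0.2119$ or
$\delta_{3k}<0.2$. Put $q=2k$ if $j=1$ and $q=3k$ otherwise. Assume that
\begin{gather}
  \epsilon>\max\Big\{\sigma_1^2,\
  \Big(\frac{\sigma_1^2-\sigma_m^2}{1/K_j-\delta_q}-1\Big)\sigma_1^2\Big\},\label{oldeps}\\
  \epsilon+\sigma_1^2+\Big(\delta_q-\frac1{K_j}\Big)\frac{\epsilon+\sigma_1^2}{\sigma_1^2}
  <\lambda\le\epsilon+\sigma_m^2 .\label{oldlam}
\end{gather}
Then $\rho_j<1$, and whenever $x^p$ is $k$-sparse, the next iterate of Algorithm $j$ obeys
\begin{equation}\label{old}
  \norm{x^{p+1}-x_S}_2\le\rho_j\norm{x^p-x_S}_2+\tau_j\norm{Ax_{\overline S}+\eta}_2 .
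\end{equation}
Consequently $x^p\to x$ from any $x^0$ when $x$ is $k$-sparse and $\eta=0$.
\end{corollary}

\begin{proof}
By \eqref{oldlam}, $K_j(\delta_q+\gamma)<1$ and $c\le1$. Since $1-\delta_q\le\sigma_1^2$ and
$K_j\ge1$,
\[
  \theta_q=\delta_q+(1-c)(1-\delta_q)\le\delta_q+\gamma<1 .
\]
This forces $c>0$, so \eqref{par} holds. The case $j=1$ now follows from Theorem~\ref{thm:exact}.
For $j=2,3$, the inequalities $\kappa\le t\le1/(1-\delta_{3k})$ give
\[
  \sqrt2\,\kappa\theta_{3k}\le2\kappa(\delta_{3k}+\gamma)\le\rho_j\le K_j(\delta_{3k}+\gamma)<1,
\]
and the noise coefficient in \eqref{main} is at most $\tau_2\le\tau_3$. So \eqref{main} implies
\eqref{old}.
\end{proof}

The next three remarks concern the wording of the theorems in the arXiv version of \cite{MZ}. They
are not used above.

\begin{remark}
When $K_j\delta_q<1$, the second bound in \eqref{oldeps} says exactly that the range \eqref{oldlam}
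is nonempty. For $j=1$ we have $(K_1\delta_{2k})^2\le\frac{1.54}{0.46}\cdot0.54^2<1$, and for $j=3$
we have $K_3\delta_{3k}\le4\delta_{3k}/(1-\delta_{3k})<1$. For $j=2$ the condition holds up to a
threshold between $0.2118$ and $0.2119$, which \cite{MZ} rounds upward. Theorem~\ref{thm:relaxed}
provides stepsizes beyond this threshold too.
\end{remark}

\begin{remark}
Corollary~\ref{cor} follows the proofs in \cite{MZ} at two places where the printed statements
differ from them. The printed versions also hold.
\begin{itemize}
\item Theorem 1 there has $\kappa c\sigma_1^2$ instead of $\kappa c\sigma_1$ in $\tau_1$. This is
  weaker if $\sigma_1\ge1$. If $\sigma_1<1$, use $\norm{Ah_S}_2\le\sigma_1\norm{h_S}_2$ in
  \eqref{opt}; then Theorem~\ref{thm:exact} holds with $\sigma_1\kappa$ in place of $\kappa$.
\item The stepsize range of Theorem 2 there has $3\sqrt{t^2+1}$ instead of $K_2$. As $t<4/3$, we
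  have $3\sqrt{t^2+1}\ge3t+1$, so that range is contained in \eqref{oldlam}.
\end{itemize}
\end{remark}

\begin{remark}
The $k$-sparsity of $x^p$ is a restriction only for $p=0$. It is used tacitly in the support counts
of \cite{MZ}, and \eqref{old} can fail without it. To see this, let $k=1$, let $n$ be large, and
let $A$ have $n-1$ orthonormal rows with $A\mathbf e=0$. Take $\epsilon=2$ and $\lambda=3$, so that
$\delta_q=q/n$, $\gamma=0$ and $\rho_j=O(1/n)$. Let $x=(1,0,\dots,0)^T$, $\eta=0$ and
$x^0=x-\mathbf e$. Then $u^0=x^0$ has first entry zero, and so does $x^1$. (For NTROTP, note that
$u^0\otimes w^0\ne0$, because equal weights on $\{2,\dots,n\}$ give a smaller residual than the zero
vector.) Thus $\norm{x^1-x}_2\ge1$, whereas $\rho_j\norm{x^0-x}_2=O(n^{-1/2})$.
\end{remark}

\section{Conclusion}

The recovery guarantees for NTOT, NTROT and NTROTP all follow by tracking the residual through one
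iteration and converting it into a signal error once, at the end. The convex relaxation needs one
additional lemma and costs a factor $\sqrt2$ and the passage from $\delta_{2k}$ to $\delta_{3k}$.
The pursuit step costs nothing. This proves the three theorems of \cite{MZ} and extends the
guarantees for the two relaxed algorithms to $\delta_{3k}\le0.44$.

\end{document}
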